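\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}
\title{\bf Conditioning stochastic heat equations with multiplicative noise\\ on observed profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\tor}{\mathbb{T}^d}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}

\begin{document}
\maketitle

\begin{abstract}
We consider a system of stochastic heat equations of order $\gamma>d$ on the $d$-dimensional torus. It is driven by space-time white noise through a smooth, bounded and uniformly elliptic state-dependent matrix. The solution is observed without error, on the whole torus, at finitely many times. Linear combinations of the components may be observed instead, provided their noise covariance depends only on these combinations. For almost every value of the observations, we prove that the conditioned solution is equivalent in law to an explicit process running forward in time, and we give the density. The drift of this process is that of the Gaussian bridge plus a nonlinear correction. For full observations and $\gamma\le d+2$, the correction can be dropped if $\gamma>2d$. If $\gamma\le 2d$, which includes the usual heat equation, dropping it gives a singular law whenever the derivative of the covariance is nonzero somewhere along the observed profile.
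\end{abstract}

\section{Introduction}

Let $\Lambda=(-\Delta)^{\gamma/2}$ on the torus $\tor=\re^d/\mathbb Z^d$, with $\gamma>d$. We study the $\re^n$-valued solution of
\begin{equation}\label{init}
\ud u_t=-\Lambda u_t\,\ud t+b(u_t)\ud t+\sigma(u_t)\ud w_t,\qquad u_0\in C(\tor,\re^n),
\end{equation}
where $w$ is a cylindrical Brownian motion on $L^2(\tor,\re^n)$ and $b$, $\sigma$ act pointwise. The condition $\gamma>d$ is the one under which the solution is a function. The usual stochastic heat equation is the case $d=1$, $\gamma=2$. Our question is how to describe, through a process that runs forward in time, the law of $u$ given exact observations.

In finite dimension this is well understood. Following Clark \cite{Cl}, Delyon and Hu \cite{DH} add the drift $(v-y_t)/(T-t)$ to an elliptic diffusion. The resulting law is equivalent to that of the diffusion conditioned to end at $v$, with an explicit density. Marchand \cite{Ma} treats partial observations at several times, by composing this drift with an oblique projection. The guided proposals of \cite{SMZ,BMS} take their drift from an auxiliary linear equation, and exact sampling of elliptic bridges is now available \cite{BJL}.

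In infinite dimension, Gaussian bridges are studied in \cite{GM,DOP}. Guided processes are constructed in \cite{PMV,PAM} for semilinear equations with additive noise and finite-dimensional observations. The Doob transform of \cite{Ba} applies to nonlinear equations, but its drift is not explicit and has to be learned. We know of no result of Delyon--Hu type in which the noise depends on the state and the observation has infinite rank.

Two difficulties appear in that case. First, there is no Lebesgue measure and no Gaussian estimate of the transition density; even the spatial variation of $u_T$ depends on $\sigma(u_T)$ \cite{FKM}. Second, it is no longer enough to freeze $\sigma$ near the target. Here is the heuristic reason. Put $H=(\gamma-d)/2$ and suppose $H\le1$. At time $T-s$ the constraint acts separately on about $\lambda^{-d}$ cells of side $\lambda=s^{1/\gamma}$. Freezing $\sigma$ makes a relative error $\lambda^H$ in each of them, so each dyadic scale costs an entropy $\lambda^{2H-d}$. For the usual heat equation the sum of these costs diverges.

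We now describe the observations. At times $0=T_0<T_1<\dots<T_N=T$ we are given the functions $v_k=L_ku_{T_k}$, $1\le k\le N$, where $L_k$ is an $n_k\times n$ matrix with orthonormal rows. With $a=\sigma\sigma^*$, we assume that there are functions $\bar a_k$ such that
\begin{equation}\label{hyp}
L_ka(\zeta)L_k^*=\bar a_k(L_k\zeta),\qquad \zeta\in\re^n .
\end{equation}
This always holds for a full observation, $L_k=I_n$. On $[T_{k-1},T_k)$ we let $y$ solve
\begin{equation}\label{bridge}
\ud y_t=-\Lambda y_t\,\ud t+b(y_t)\ud t+\sigma(y_t)\ud\tilde w_t+a(y_t)L_k^*\,\bar a_k(L_ky_t)^{-1}\big(\pi^k+\hat c^k\big)\ud t,\qquad y_0=u_0 .
\end{equation}
The matrix in the last term is the one introduced in \cite{Ma}. The term $\pi^k$ is the drift of the Gaussian bridge, and $\hat c^k$ is a nonlinear correction given by a finite recursion. The recursion has two steps for the usual heat equation. For almost every value of the observations we prove
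\begin{equation*}
\boxed{\quad\mathscr L\big(u\,\big|\,(L_ku_{T_k}=v_k)_{1\le k\le N}\big)\sim\mathscr L(y)\quad}
\end{equation*}
with an explicit density (Theorem~\ref{main}). The same formula gives the likelihood of the observations as a function of $b$ and $u_0$. Theorem~\ref{sing} confirms the heuristic above for a full observation and $\gamma\le d+2$. The correction is unnecessary if $\gamma>2d$. If $\gamma\le 2d$ and $a'$ does not vanish identically along the observed profile, the process without correction is singular with respect to the conditioned one. We do not treat observations on a part of the torus, or partial observations which violate (\ref{hyp}). Nor do we study discretization or the variance of the weights.

The correction comes from an approximate solution of the equation for the logarithm of the transition density. It is a polynomial in $u-v$, as in the finite-dimensional expansions of A\"it-Sahalia \cite{AS}, and the weight has the form used in \cite{SMZ}. The drift of the conditioned process is the conditional expectation of a Bismut weight, an idea found in \cite{Go} (see \cite{PZ} for Bismut's formula in infinite dimension and \cite{Ja} for initial enlargements). That representation only gives the order of magnitude of the drift. The main step is a linear equation for the difference between the true and the approximate drifts, which improves any bound on this difference by a power of $T-t$.

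Section~\ref{sec2} constructs the bridge. Section~\ref{sec3} contains the main result, and Section~\ref{sec4} studies the process without correction. Four lemmas are proved in the appendix.

\paragraph{Notations}
The matrix $\sigma:\re^n\to\re^{n\times n}$ is smooth and bounded with all its derivatives, and $a$ is uniformly elliptic. Unless otherwise stated, $b$ is bounded and Lipschitz. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\tor)$, $F'[\phi]$ for a derivative in the direction $\phi$, and $M:M'=\mathrm{Tr}(M^*M')$. For a random field we set $N_p(X)=\sup_x\e[|X(x)|^p]^{1/p}$. We fix
\begin{equation*}
0<\alpha<\alpha'<\min(H,1,2\alpha),\qquad \beta=\alpha/\gamma,\qquad \beta'=\alpha'/\gamma,\qquad\text{an integer } q>1/\beta .
\end{equation*}
Then $\beta'<1/3$, $2\beta'<1-d/\gamma$ and $q\ge4$. For the usual heat equation one may take $q=5$. The $\alpha'$-H\"older seminorm of $v$ is $[v]$. Remaining times are written $s=T-t$, $s'=T-t'$, and $\delta_s=s^\beta$.

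Solutions are mild solutions. We use the classical existence, uniqueness and Malliavin differentiability results for Lipschitz coefficients \cite{Wa,DZ,BP,Nu}, and the two following facts.
\begin{description}
\item[(R)] If $\Sigma$ is adapted and $\sup_tN_p(\Sigma_t)<\infty$ for all $p$, then $\int_0^te^{-(t-t')\Lambda}\Sigma_{t'}\ud w_{t'}$ is $\beta'$-H\"older in $t$ and $\alpha'$-H\"older in $x$. Its H\"older norm has moments of all orders.
\item[(G)] Add to a well-posed equation a drift $\sigma\psi$, where $\psi$ is adapted and $\int\|\psi\|^2\ud t<\infty$ a.s. Then the new law is absolutely continuous with respect to the old one, with relative entropy at most $\frac12\e\int\|\psi\|^2\ud t$.
\end{description}
Fact (R) follows from Burkholder's inequality and Kolmogorov's criterion. Fact (G) is Girsanov's theorem, applied after stopping $\int\|\psi\|^2\ud t$ (see \cite[Ch.~7]{LS}). We also use Gronwall's lemma with kernels that are bounded in $L^{1+\varepsilon}(\ud t')$; H\"older's inequality reduces this to the usual lemma.

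\section{Bridges and their correction}\label{sec2}

In this section $b=0$ and there is one full observation, $u_T=v$ with $[v]<\infty$. The sign $\lesssim$ denotes an inequality up to a constant times a power of $1+[v]$.

\subsubsection*{The Gaussian bridge}

For $0<r\le s\le T$ we set
\begin{gather*}
\pi_s(u)=\frac{\Lambda}{\sinh s\Lambda}\big(v-e^{-s\Lambda}u\big),\qquad K_s=\frac{\Lambda e^{-s\Lambda}}{\sinh s\Lambda},\\
S_{r,s}=\frac{\sinh r\Lambda}{\sinh s\Lambda},\qquad m_{r,s}(u)=S_{r,s}u+S_{s-r,s}v .
\end{gather*}
When $\sigma$ is constant, $\pi_s$ is exactly the drift created by the conditioning. On constant functions it is the Delyon--Hu drift $(v-u)/s$. The map $m_{r,s}$ is the flow of $\dot u=-\Lambda u+\pi_{T-t}(u)$ from time $T-s$ to time $T-r$.

We identify Fourier multipliers with their convolution kernels. Let $g_\tau(x)=\tau^{1/\gamma}(\tau^{1/\gamma}+|x|)^{-d-1}$, so that
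\begin{equation*}
\int g_\tau\le C,\qquad \int|x|^{\alpha'}g_\tau\le C\tau^{\beta'},\qquad \|g_\tau\|^2\le C\tau^{-d/\gamma}.
\end{equation*}

\begin{lem}\label{kern}
For $0<r<s\le T$,
\begin{gather}
|e^{-s\Lambda}|\le Cg_s,\qquad \Big|\frac{\Lambda}{\sinh s\Lambda}\Big|+|K_s|+|K_rS_{r,s}|\le \frac Cs\,g_s,\qquad |S_{r,s}|\le C\,\frac rs\,g_{s-r},\label{k1}\\
\|\pi_s(v)\|_\infty\le C[v]s^{\beta'-1},\qquad \|m_{r,s}(v)-v\|_\infty\le C[v]r^{\beta'},\label{k2}\\
\int_0^sK_rS_{r,s}\,\pi_r(m_{r,s}(u))\,\ud r=\pi_s(u).\label{k3}
\end{gather}
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

\subsubsection*{Polynomial fields}

We write $z=u-v$. A \emph{monomial} of degree $i\ge0$ is a map of the form
\begin{equation*}
F(u)(x)=\int f(x,\omega)\big[z(x+h_1(\omega)),\dots,z(x+h_i(\omega))\big]\,\mu(\ud\omega).
\end{equation*}
Here $\mu$ is a finite positive measure, the shifts $h_l$ take values in $\tor$, and $f(x,\omega)$ is an $i$-linear map of norm at most $1$ with scalar, vector or matrix values. The measure and the shifts do not depend on $x$. The size of this monomial at scale $s$ is $\delta_s^i$ times the mass of $\mu$.

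A \emph{field} is a finite sum of monomials, and its size $|F|_s$ is the infimum of the sum of their sizes. Let $\cP_j$ be the space of measurable families $(F_s)_{0<s\le T}$ of fields of bounded degree such that $|F_s|_s\lesssim\delta_s^j$.

The size is subadditive, also under integration with respect to a parameter, and it is submultiplicative. Hence $\cP_i\cP_j\subset\cP_{i+j}$. An operator whose kernel is dominated by $\bar g(x-x')$ multiplies the size by at most $\int\bar g$. Since $\pi_s(u)=\pi_s(v)-K_sz$, both $z$ and $s\pi_s$ belong to $\cP_1$.

If $F\in\cP_j$, there are probability measures $\mu_s$ on $\tor$ such that, for $M\ge1$ and $\|z\|_\infty\le M\delta_s$,
\begin{equation}\label{eval}
|F_s(u)(x)|\lesssim M^C\delta_s^j,\qquad |F_s'(u)[\phi](x)|\lesssim M^C\delta_s^{j-1}\int|\phi(x+h)|\mu_s(\ud h).
\end{equation}
The second bound controls $F_s'(u)$ and its adjoint on every $L^p(\tor)$, $1\le p\le\infty$.

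Let $\ell\in s^{-2}\cP_j$ be scalar, with $j\ge2$, and let $\bar\ell_s(u)=\int\ell_s(u)(x)\ud x$. We integrate it along the flow:
\begin{equation*}
(\cI\ell)_s(u)=\int_0^s\big\{\bar\ell_r(m_{r,s}(u))-\bar\ell_r(m_{r,T}(v))\big\}\ud r .
\end{equation*}
The subtracted term only removes a divergent constant. We denote by $\nabla\cI\ell$ the gradient in $L^2$, and by $\nabla^2\cI\ell$ the \emph{diagonal} of the kernel of the Hessian, which is a matrix-valued field:
\begin{align*}
\nabla(\cI\ell)_s(u)&=\int_0^sS_{r,s}\nabla\bar\ell_r(m_{r,s}(u))\,\ud r,\\
\nabla^2(\cI\ell)_s(u)(x)&=\int_0^s\bar\ell_r''(m_{r,s}(u))\big[S_{r,s}(\cdot-x),S_{r,s}(\cdot-x)\big]\ud r .
\end{align*}

\begin{lem}\label{integ}
These integrals converge, $\nabla\cI\ell\in s^{-1}\cP_{j-1}$ and $\nabla^2\cI\ell\in s^{-2}\cP_j$. The two operations lower the degree by one and by two respectively.
\end{lem}
\begin{proof}
The field $m_{r,s}(u)-v=S_{r,s}z+m_{r,s}(v)-v$ has size $\lesssim\frac rs\delta_s+\delta_r\le2\delta_r$ at scale $s$. Therefore $|F\circ m_{r,s}|_s\lesssim|F|_r$ for fields of bounded degree.

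After a translation in $x$, the gradient of the integral of a monomial of degree $i$ is a sum of $i$ monomials of degree $i-1$ with the same mass. So $|\nabla\bar\ell_r|_r\lesssim r^{-2}\delta_r^{j-1}$, and
\begin{equation*}
|\nabla(\cI\ell)_s|_s\lesssim\int_0^s\frac rs\,r^{-2}\delta_r^{j-1}\ud r\lesssim s^{-1}\delta_s^{j-1}.
\end{equation*}
As $m_{r,T}=m_{r,s}\circ m_{s,T}$, the same estimate and the mean value theorem show that $\cI\ell$ is well defined.

In the Hessian, two factors $z$ of a monomial are replaced by translates of $S_{r,s}$. By the Cauchy--Schwarz inequality, the integration in space then multiplies the mass by at most $\int S_{r,s}(x)^2\ud x$. Thus
\begin{equation*}
|\nabla^2(\cI\ell)_s|_s\lesssim\int_0^s\frac{r^2}{s^2}(s-r)^{-d/\gamma}r^{-2}\delta_r^{j-2}\ud r\lesssim s^{-2}s^{1-d/\gamma}\delta_s^{j-2}\lesssim s^{-2}\delta_s^j.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{ito}
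Let $\ud U_t=(-\Lambda U_t+f_t)\ud t+\Sigma_t\ud w_t$ on a compact subinterval of $[0,T)$, where $U$, $f$, $\Sigma$ are adapted fields bounded in every norm $N_p$. If $W=\cI\ell$, then, all fields being evaluated at $U_t$,
\begin{equation}\label{itof}
\ud W_s(U_t)=\Big\{\bar\ell_s(m_{s,T}(v))-\bar\ell_s(U_t)+\langle\nabla W_s,f_t-\pi_s\rangle+\frac12\int\Sigma_t\Sigma_t^*:\nabla^2W_s\,\ud x\Big\}\ud t+\langle\nabla W_s,\Sigma_t\ud w_t\rangle .
\end{equation}
This remains true if $v$ is random, measurable at the initial time, and $\|v\|_\infty+[v]$ has all its moments.
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

\subsubsection*{The correction}

We look for $W$ such that $e^{-W}$ almost solves the backward Kolmogorov equation. Let $A=a(v)^{-1}$. Our first guess is the energy spent by the Gaussian drift:
\begin{equation*}
\ell^0=\tfrac12\pi^*A\pi\in s^{-2}\cP_2,\qquad W^0=\cI\ell^0 .
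\end{equation*}
Let $a^\circ$ be the Taylor polynomial of $a(u)$ at $v$ of degree $q-3$, so that $a^\circ-a(v)\in\cP_1$. For a scalar $\eta\in s^{-2}\cP_3$ we set
\begin{gather*}
W^\eta=\cI(\ell^0+\eta),\qquad \cE^\eta=\nabla W^\eta+A\pi,\qquad \cT\eta=\tfrac12a(v):\nabla^2\cI\eta,\\
\cN(\eta)=\tfrac12(\cE^\eta)^*a(v)\cE^\eta+\tfrac12\big(a^\circ-a(v)\big):\big(\nabla W^\eta(\nabla W^\eta)^*-\nabla^2W^\eta\big).
\end{gather*}
Since $\cT$ lowers the degree, the sums are finite in the recursion
\begin{equation}\label{rec}
\eta_3=0,\qquad \eta_{j+1}=-\sum_{i\ge0}\cT^i\cN(\eta_j).
\end{equation}
From now on $\ell=\ell^0+\eta_q$, $W=W^{\eta_q}$ and $\cE=\cE^{\eta_q}$. The correction and the residual are
\begin{align}
c_s(u)&=-a(u)\nabla W_s-\pi_s=\big(a(u)-a(v)\big)A\pi_s-a(u)\cE_s,\label{defc}\\
G_s(u)&=\int\Big\{\ell_s+\pi_s^*\nabla W_s+\tfrac12a(u):\big(\nabla W_s\nabla W_s^*-\nabla^2W_s\big)+\tfrac12a(v):\nabla^2W^0_s\Big\}\ud x .\label{defG}
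\end{align}
They are finite sums of finite-dimensional integrals, built from $u$, $v$, the function $a$ and its derivatives, and the kernels of Lemma~\ref{kern}. The last term in (\ref{defG}) does not depend on $u$.

\begin{prop}\label{bounds}
The recursion (\ref{rec}) is well defined and $\eta_{j+1}-\eta_j\in s^{-2}\cP_j$. There are probability measures $\mu_s$ such that, for $M\ge1$ and $\|u-v\|_\infty\le M\delta_s$,
\begin{gather*}
|\pi_s|+|\nabla W_s|\lesssim M^Cs^{\beta-1},\qquad |c_s|\lesssim M^Cs^{2\beta-1},\qquad |c_s'[\phi](x)|\lesssim M^Cs^{\beta-1}\int|\phi(x+h)|\mu_s(\ud h),\\
|G_s|\lesssim M^Cs^{q\beta-2},\qquad |\nabla G_s|\lesssim M^Cs^{(q-1)\beta-2}.
\end{gather*}
\end{prop}
\begin{proof}
We have $\nabla W^0_s=-\int_0^sK_rS_{r,s}\big(A\,\pi_r\circ m_{r,s}\big)\ud r$. By (\ref{k3}),
\begin{equation*}
\cE^0_s=\int_0^s\big(AK_rS_{r,s}-K_rS_{r,s}A\big)\,\pi_r\circ m_{r,s}\,\ud r .
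\end{equation*}
The kernel of the commutator is $\lesssim s^{-1}|x-x'|^{\alpha'}g_s(x-x')$, whose integral is $\lesssim s^{-1}\delta_s$. Moreover $\int_0^s|\pi_r\circ m_{r,s}|_s\ud r\lesssim\delta_s$. Hence $\cE^0\in s^{-1}\cP_2$.

By Lemma~\ref{integ}, every $\eta\in s^{-2}\cP_3$ then satisfies
\begin{equation*}
\cE^\eta\in s^{-1}\cP_2,\qquad \nabla W^\eta\in s^{-1}\cP_1,\qquad \nabla^2W^\eta\in s^{-2}\cP_2,\qquad\cN(\eta)\in s^{-2}\cP_3 .
\end{equation*}
Suppose that $\eta$ is changed by an element of $s^{-2}\cP_j$, $j\ge3$. Then $\cE^\eta$ and $\nabla W^\eta$ change by an element of $s^{-1}\cP_{j-1}$, and $\nabla^2W^\eta$ by an element of $s^{-2}\cP_j$. So $\cN(\eta)$ changes by an element of $s^{-2}\cP_{j+1}$. As $\cT$ preserves each space $s^{-2}\cP_j$, the first assertion follows by induction.

Completing the square gives $\ell^0+\pi^*\nabla W+\frac12\nabla W^*a(v)\nabla W=\frac12\cE^*a(v)\cE$. The integrand in (\ref{defG}) is therefore
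\begin{equation*}
\big(\eta_q-\cT\eta_q+\cN(\eta_q)\big)+\tfrac12\big(a(u)-a^\circ\big):\big(\nabla W\nabla W^*-\nabla^2W\big).
\end{equation*}
The first term equals $\cN(\eta_q)-\cN(\eta_{q-1})$, which lies in $s^{-2}\cP_q$. In the second, $a(u)-a^\circ$ is $O(|z|^{q-2})$ with derivative $O(|z|^{q-3})$, and the other factor lies in $s^{-2}\cP_2$. All the bounds now follow from (\ref{eval}) and (\ref{defc}).
\end{proof}

Put $\theta_s(u)=-\sigma(u)^*\nabla W_s(u)=\sigma(u)^{-1}(\pi_s+c_s)$. Formula (\ref{itof}) can be rewritten as
\begin{equation}\label{ito2}
-\ud W_s(U_t)=\Big\{G_s-\kappa_s-\tfrac12\|\theta_s\|^2-\langle\nabla W_s,f_t\rangle-\tfrac12\int\big(\Sigma_t\Sigma_t^*-a(U_t)\big):\nabla^2W_s\,\ud x\Big\}\ud t-\langle\nabla W_s,\Sigma_t\ud w_t\rangle,
\end{equation}
where $\kappa_s$ is locally bounded on $(0,T]$ and does not depend on $U$.

\subsubsection*{Bridges}

To avoid explosion we truncate the correction. Let $\hat u(x)$ be the projection of $u(x)$ on the closed ball with centre $v(x)$ and radius $\delta_s$, and let $\hat c_s(u)=c_s(\hat u)$. By Proposition~\ref{bounds}, for all random fields $U$ and $U'$,
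\begin{equation}\label{lip}
\|\hat c_s(U)\|_\infty\lesssim s^{2\beta-1},\qquad N_p\big(\hat c_s(U)-\hat c_s(U')\big)\lesssim s^{\beta-1}N_p(U-U').
\end{equation}
Hence the equation
\begin{equation}\label{onebridge}
\ud y_t=\big(-\Lambda y_t+\pi_s(y_t)+\hat c_s(y_t)\big)\ud t+\sigma(y_t)\ud\tilde w_t
\end{equation}
has a unique solution on $[0,T)$. We denote its law by $Q^v$. A \emph{terminal event} is an element of $\bigcap_{t<T}\sigma(y_{t'}:t\le t'<T)$.

\begin{lem}\label{cv}
(i) Almost surely $\|y_t-v\|_\infty=O(s^{\beta'})$ as $t\to T$. In particular $\hat c_s(y_t)=c_s(y_t)$ for $t$ close to $T$.

(ii) Every terminal event has probability $0$ or $1$, and this value does not depend on $y_0$.
\end{lem}
\begin{proof}
We prove (i) here, and (ii) in the appendix. Let $X_t=\int_0^te^{-(t-t')\Lambda}\sigma(y_{t'})\ud\tilde w_{t'}$ for $t\le T$. By (R) and (\ref{k1}), $\|X_T-e^{-s\Lambda}X_t\|_\infty=O(s^{\beta'})$. Since $\beta'<2\beta$, the difference $V=y-X$ satisfies
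\begin{equation*}
\dot V_t=-\Lambda V_t+\frac{\Lambda}{\sinh s\Lambda}\big(v-X_T-e^{-s\Lambda}V_t\big)+O(s^{\beta'-1}),
\end{equation*}
with an error that is uniform in $x$. Without this error, $V$ follows the flow $m$ with target $v-X_T$. It is then within $O(s^{\beta'})$ of that target, by (\ref{k1}) and (\ref{k2}). The error contributes $O\big(\int_s^T\frac s{s'}s'^{\beta'-1}\ud s'\big)=O(s^{\beta'})$. Adding $X_t=X_T+O(s^{\beta'})$ gives (i).
\end{proof}

\section{Result in the case of observed profiles}\label{sec3}
\subsubsection*{Case of a bounded drift}

We return to the observations $L_ku_{T_k}=v_k$. Let $\pi^k$, $W^k$, $c^k$, $\hat c^k$, $G^k$ be the objects of Section~\ref{sec2} for the matrix $\bar a_k$, the target $v_k$ and the horizon $T_k-T_{k-1}$. Unless otherwise indicated they are evaluated at the remaining time $T_k-t$ and the profile $L_ky_t$. We set $\Theta_k=\sigma(y_t)^*L_k^*\bar a_k(L_ky_t)^{-1}$, so that the guiding term in (\ref{bridge}) is $\sigma\Theta_k(\pi^k+\hat c^k)$.

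\begin{thm}\label{main}
Let $\gamma>d$, let $b$ be bounded and Lipschitz, let $\sigma\in C_b^\infty$ be uniformly elliptic, and assume (\ref{hyp}). For all $\alpha'$-H\"older profiles $v=(v_1,\dots,v_N)$, Equation (\ref{bridge}) has a unique continuous solution $y=y^v$ on $[0,T]$, and $L_ky_{T_k}=v_k$. The integrals in
\begin{multline}\label{phi}
\varphi^v=\prod_{k=1}^N\exp\Big\{-W^k_{T_k-T_{k-1}}(L_ky_{T_{k-1}})+\int_{T_{k-1}}^{T_k}\big(G^k-\langle L_kb(y_t),\nabla W^k\rangle\big)\ud t\\
+\int_{T_{k-1}}^{T_k}\langle\Theta_k(c^k-\hat c^k),\ud\tilde w_t\rangle-\frac12\int_{T_{k-1}}^{T_k}\|\Theta_k(c^k-\hat c^k)\|^2\ud t\Big\}
\end{multline}
are a.s. finite: the first converges absolutely, and the other two integrands vanish near $T_k$.

There are $\sigma$-finite measures $\nu_k$, depending neither on $b$ nor on $u_0$, such that for all measurable $f\ge0$
\begin{equation}\label{disint}
\e[f(u)]=\int\e[f(y^v)\varphi^v]\,\nu_1(\ud v_1)\cdots\nu_N(\ud v_N).
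\end{equation}
Consequently $v\mapsto\e[\varphi^v]$ is the density of the observations with respect to $\nu_1\otimes\dots\otimes\nu_N$. For almost every $v$,
\begin{equation*}
\e\big[f(u)\,\big|\,(L_ku_{T_k}=v_k)_{1\le k\le N}\big]=\frac{\e[f(y^v)\varphi^v]}{\e[\varphi^v]},
\end{equation*}
and the conditional law is equivalent to the law of $y^v$.
\end{thm}

The core of the proof is the following proposition. We denote by $(\sF_t)$ the filtration of $w$ and set $\sG_t=\sF_t\vee\sigma(u_T)$.

\begin{prop}\label{drift}
Let $b=0$, and construct $\pi$ and $c$ with the random target $v=u_T$. There are a $(\sG_t)$-cylindrical Brownian motion $w^\star$ and a $(\sG_t)$-adapted field $R$ such that, on $[0,T)$,
\begin{equation}\label{true}
\ud u_t=\big(-\Lambda u_t+\pi_s(u_t)+c_s(u_t)+a(u_t)R_t\big)\ud t+\sigma(u_t)\ud w^\star_t,\qquad \e\int_0^T\|R_t\|^2\ud t<\infty .
\end{equation}
\end{prop}

\begin{proof}
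We first identify the drift of $u$ in the filtration $(\sG_t)$. Fix $t<T$ and a continuous function $\phi$. For $t\le t'<T$, let
\begin{equation}\label{J}
\ud J_{t'}=-(\Lambda+K_{s'})J_{t'}\,\ud t'+\sigma'(u_{t'})[J_{t'}]\,\ud w_{t'},\qquad J_t=\phi,\qquad \psi_{t'}=\sigma(u_{t'})^{-1}K_{s'}J_{t'} .
\end{equation}
These processes are $(\sF_{t'})$-adapted and do not involve $v$. By Lemma~\ref{flow} in the appendix, the map $\phi\mapsto J_{t'}$ has a kernel and $\int_t^T\langle\psi,\ud w\rangle=\langle B_t,\phi\rangle$, where for all $p$
\begin{equation}\label{Jbound}
\e\big[|J_{t'}(x',x)|^p\big]^{1/p}\le C_p\frac{s'}s\,g_{s-s'}(x'-x),\qquad N_p(B_t)\le C_ps^{\beta-1}.
\end{equation}

Let $\partial_\phi u$ be the derivative of the solution with respect to $u_t$ in the direction $\phi$. Let $D^\psi u$ be its Malliavin derivative in the adapted direction $\psi$. Both $\partial_\phi u-D^\psi u$ and $J$ solve the linearization of (\ref{init}) with source $-\sigma\psi$ and initial value $\phi$, so they coincide. Since $J_{t'}\to0$, we get $\partial_\phi u_T=D^\psi u_T$. For a smooth cylindrical function $F$, bounded with its derivatives, integration by parts gives
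\begin{equation*}
\e\big[F'(u_T)[\partial_\phi u_T]\,\big|\,\sF_t\big]=\e\big[F(u_T)\langle B_t,\phi\rangle\,\big|\,\sF_t\big].
\end{equation*}
The integrand in the Clark--Ocone formula for $F(u_T)$ is therefore $\sigma(u_t)^*\e[F(u_T)B_t|\sF_t]$. Put $\rho_t=\e[B_t|\sG_t]$. For $t_1<t_2<T$ and a bounded $\sF_{t_1}$-measurable $Z$, we obtain
\begin{equation*}
\e\big[ZF(u_T)\langle w_{t_2}-w_{t_1},\phi\rangle\big]=\e\Big[ZF(u_T)\int_{t_1}^{t_2}\langle\sigma(u_t)^*\rho_t,\phi\rangle\ud t\Big].
\end{equation*}
By L\'evy's theorem, $w^\star=w-\int\sigma^*\rho\,\ud t$ is a $(\sG_t)$-cylindrical Brownian motion. The equation in (\ref{true}) thus holds with
\begin{equation*}
R_t=\rho_t+\nabla W_s(u_t).
\end{equation*}

We denote by $\|\cdot\|_{(p)}$ the norm of $L^p(\Omega\times\tor)$. By (R), the variable $[u_T]+\sup_ts^{-\beta'}\|u_t-u_T\|_\infty$ has all its moments. The bounds of Proposition~\ref{bounds} therefore hold along $u$, with a random constant having all its moments. Together with (\ref{Jbound}), this gives the case $j=1$ of
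\begin{equation}\label{boot}
\|R_t\|_{(p)}\le C_ps^{j\beta-1}\qquad\text{for all } p<\infty .
\end{equation}

We now derive an equation for $R$. Apply Lemma~\ref{ito} in the filtration $(\sG_{t'})$ to $U=u+\varepsilon J$ on $[t,t_2]$, with $t_2<T$. This is allowed because $\rho$ has bounded moments there. Written in terms of $\ud w=\ud w^\star+\sigma^*\rho\,\ud t'$, the result is (\ref{itof}) with $f=-\varepsilon K_{s'}J$ and $\Sigma=\sigma(u)+\varepsilon\sigma'(u)[J]$.

Both sides of (\ref{itof}) are polynomials in $\varepsilon$, and we identify the coefficients of $\varepsilon$. They can be read from (\ref{ito2}), because $\Sigma=\sigma(U)+O(\varepsilon^2)$ and $-\langle\nabla W,f\rangle=-\varepsilon\langle\theta,\psi\rangle$. We find
\begin{equation*}
-\ud\langle\nabla W,J\rangle=\big\{\langle\nabla G,J\rangle-\langle\theta,\theta'[J]\rangle-\langle\theta,\psi\rangle\big\}\ud t'+\langle\theta'[J],\ud w\rangle .
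\end{equation*}
Add $\langle\psi,\ud w\rangle$ to both sides and use $\ud w-\theta\,\ud t'=\ud w^\star+\sigma^*R\,\ud t'$. This gives
\begin{equation}\label{key}
\langle\psi,\ud w\rangle-\ud\langle\nabla W,J\rangle=\langle\nabla G,J\rangle\ud t'+\big\langle\mathcal MJ,\ \ud w^\star+\sigma^*R\,\ud t'\big\rangle,\qquad \mathcal MJ:=\theta'[J]+\psi .
\end{equation}
Since $\pi_{s'}'=-K_{s'}$, the terms of order $1/s'$ cancel in $\mathcal M$:
\begin{equation*}
\mathcal MJ=(\sigma^{-1})'(u)[J]\,(\pi+c)+\sigma(u)^{-1}c'[J].
\end{equation*}
By Proposition~\ref{bounds}, the norm of $\mathcal M_{t'}$ on each $L^p(\tor)$ is at most $s'^{\beta-1}$ times a variable having all its moments.

Integrate (\ref{key}) over $[t,t_2]$, condition on $\sG_t$, and let $t_2\to T$. The integral against $w^\star$ has zero conditional mean. The boundary term at $t_2$ is $O((T-t_2)^\beta)$ in $L^1$. The left-hand side therefore tends to $\langle R_t,\phi\rangle$. As $\phi$ is arbitrary,
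\begin{equation*}
R_t(x)=\e\Big[\int_t^T\!\!\int J_{t'}(x',x)^*\big(\nabla G_{s'}+\mathcal M_{t'}^*\sigma^*R_{t'}\big)(x')\,\ud x'\ud t'\,\Big|\,\sG_t\Big].
\end{equation*}
Assume (\ref{boot}) for some $j\ge1$. The inequalities of H\"older and Young, with (\ref{Jbound}), give
\begin{equation*}
\|R_t\|_{(p)}\le C\int_0^s\frac{s'}s\Big(s'^{(q-1)\beta-2}+s'^{\beta-1}\|R_{t'}\|_{(4p)}\Big)\ud s'\le Cs^{\min(j+1,q-1)\beta-1}.
\end{equation*}
For $j=1$ this bound also justifies the passage to the limit above. By induction, (\ref{boot}) holds for $j=q-1$. Since $(q-1)\beta>1-\beta>1/2$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{One full observation and $b=0$.} The assertions on $y$ and on the convergence of (\ref{phi}) follow from Lemma~\ref{cv}(i) and Proposition~\ref{bounds}, because $q\beta>1$.

Let $P$ be the law of $u$, and $P^v$ its conditional law given $u_T=v$. By (R), $c_s(u_t)-\hat c_s(u_t)$ vanishes for $t$ close to $T$. Hence (\ref{true}) is Equation (\ref{onebridge}) with an additional drift of finite energy. The target is $\sG_0$-measurable, so (G) gives
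\begin{equation}\label{ac}
P^v\ll Q^v\qquad\text{for almost every }v .
\end{equation}

By Lemma~\ref{equiv} in the appendix, all transition probabilities of $u$ are equivalent to one probability $\nu^0$. Let $p_s(u,v)>0$ be a jointly measurable version of their densities. From now on $t$ runs along a fixed sequence increasing to $T$. For almost every $v$, the density of $P^v$ with respect to $P$ on paths stopped at $t$ is $p_s(u_t,v)/p_T(u_0,v)$.

On such paths $P$ and $Q^v$ are equivalent. With $\hat\theta=\sigma^{-1}(\pi+\hat c)$,
\begin{equation*}
\frac{\ud P}{\ud Q^v}\Big|_t=\exp\Big\{-\int_0^t\langle\hat\theta,\ud\tilde w\rangle-\frac12\int_0^t\|\hat\theta\|^2\ud t'\Big\}.
\end{equation*}
Formula (\ref{ito2}), applied to $y$ with $f=\sigma\hat\theta$ and $\Sigma=\sigma(y)$, reads
\begin{equation*}
W_T(u_0)-W_s(y_t)=\int_0^t\Big(G-\kappa-\tfrac12\|\theta\|^2+\langle\theta,\hat\theta\rangle\Big)\ud t'+\int_0^t\langle\theta,\ud\tilde w\rangle .
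\end{equation*}
Let $\varphi_t$ be (\ref{phi}) with the integrals stopped at $t$. Since $\theta-\hat\theta=\sigma^{-1}(c-\hat c)$, the last two formulas yield
\begin{equation}\label{Z}
Z_t:=\frac{\ud P^v}{\ud Q^v}\Big|_t=\frac{\Phi_t(y_t)\,\varphi_t}{p_T(u_0,v)},\qquad \Phi_t(u)=p_s(u,v)\exp\Big\{W_s(u)-\int_s^T\kappa_r\ud r\Big\}.
\end{equation}
The function $\Phi_t$ does not depend on $u_0$. By Lemma~\ref{cv}(ii), $\liminf\Phi_t(y_t)$ is a.s. equal to a constant $C(v)\in[0,\infty]$ which does not depend on $u_0$ either.

By (\ref{ac}), $Z_t$ converges a.s. to $\ud P^v/\ud Q^v$, which has mean one. Moreover $\varphi_t\to\varphi^v\in(0,\infty)$. Hence $0<C(v)<\infty$ and
\begin{equation*}
p_T(u_0,v)\,P^v=C(v)\,\varphi^v\,Q^v\qquad\text{for $\nu^0$-almost every }v.
\end{equation*}
Taking total masses shows that $C$ has a measurable version. Integrating against $\nu^0$ gives (\ref{disint}) with $\nu_1=C\nu^0$.

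\smallskip
\emph{One partial observation and $b=0$.} We drop the index $k$ and put $\bar\sigma=\bar a^{1/2}$, which is $C_b^\infty$ and uniformly elliptic. By (\ref{hyp}), $\int\bar\sigma(Lu)^{-1}L\sigma(u)\ud w$ is an $(\sF_t)$-cylindrical Brownian motion. So $Lu$ solves (\ref{init}) with coefficient $\bar\sigma$, and it is Markov with respect to $(\sF_t)$.

Equation (\ref{bridge}) has locally Lipschitz coefficients before $T$, and in the same way $Ly$ solves (\ref{onebridge}) with coefficient $\bar\sigma$. By Lemma~\ref{cv}(i), the guiding term is a.s. $O(s^{\beta-1})$, uniformly in $x$. Thus $y$ does not explode and extends continuously to $T$.

On paths stopped at $t$, the densities $\ud P^v/\ud P$ and $\ud P/\ud Q^v$ are the functionals of the observed components computed above for $\bar\sigma$. Thus $Z_t$ is the same uniformly integrable martingale (\ref{Z}), and (\ref{disint}) follows.

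\smallskip
\emph{Adding the drift.} Let $P_b$ and $Q_b^v$ be the laws with drift $b$, and keep $\tilde w$ for the noise of $Q_0^v$. Put $\hat\theta=\Theta(\pi+\hat c)$, and note that $\int_0^T\|\hat\theta\|\ud t<\infty$ a.s. As a version of $\ud P_b/\ud P_0$ we take the limit of the densities on stopped paths. Under $Q^v_0$ this version equals
\begin{equation}\label{gir}
\exp\int_0^T\Big(\langle\sigma^{-1}b,\ud\tilde w+\hat\theta\,\ud t\rangle-\tfrac12\|\sigma^{-1}b\|^2\ud t\Big)=\frac{\ud Q^v_b}{\ud Q_0^v}\,\exp\int_0^T\langle\sigma^{-1}b,\hat\theta\rangle\ud t .
\end{equation}
Expressing the stochastic integral of (\ref{phi}) through the noise of $Q_b^v$ adds $\int\langle\sigma^{-1}b,\Theta(c-\hat c)\rangle\ud t$ to the exponent. The two new integrands sum to $\langle\sigma^{-1}b,\Theta(\pi+c)\rangle=-\langle Lb,\nabla W\rangle$, as in (\ref{phi}).

\smallskip
\emph{Several observations.} We have proved (\ref{disint}) on one interval, for every initial profile, with a measure that does not depend on this profile. The general case follows from the Markov property at $T_{N-1},\dots,T_1$. The remaining assertions follow from (\ref{disint}), since $L_ky^v_{T_k}=v_k$ and $\varphi^v>0$.
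\end{proof}

\subsubsection*{Case of an unbounded drift}

As in \cite{DH,Ma}, an unbounded part of the drift can be moved into the weight.

\begin{thm}
Keep the assumptions of Theorem~\ref{main} on $\gamma$, $\sigma$ and the $L_k$. Let $b$ be locally Lipschitz, and assume that (\ref{init}) does not explode from any initial profile. Construct $y^v$ and $\varphi^v$ with a bounded Lipschitz drift $b_0$ in place of $b$. Then (\ref{disint}) and its consequences hold with $\varphi^v$ multiplied by
\begin{equation*}
\prod_{k=1}^N\exp\int_{T_{k-1}}^{T_k}\Big(\big\langle\sigma^{-1}(b-b_0),\ud\tilde w_t+\Theta_k(\pi^k+\hat c^k)\ud t\big\rangle-\tfrac12\|\sigma^{-1}(b-b_0)\|^2\ud t\Big).
\end{equation*}
\end{thm}
\begin{proof}
The integral of $\|\sigma^{-1}(b-b_0)\|^2$ is finite along every continuous path, so $P_b\sim P_{b_0}$ by (G). On one interval, apply (\ref{disint}) with drift $b_0$ to $f\,\ud P_b/\ud P_{b_0}$, and evaluate this density along $y^v$ as in (\ref{gir}). Then use the Markov property.
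\end{proof}

\section{The bridge without correction}\label{sec4}

We consider one full observation and the direct analogue of the Delyon--Hu process,
\begin{equation*}
\ud y^0_t=\big(-\Lambda y^0_t+b(y_t^0)+\pi_s(y^0_t)\big)\ud t+\sigma(y^0_t)\ud\tilde w_t,\qquad y_0^0=u_0 .
\end{equation*}

\begin{thm}\label{sing}
Let $b$ and $\sigma$ be as in Theorem~\ref{main}, and let $d<\gamma\le d+2$. The following holds for almost every value $v$ of $u_T$.

(i) If $\gamma>2d$, the laws $\mathscr L(y^0)$ and $\mathscr L(u|u_T=v)$ are equivalent.

(ii) If $\gamma\le2d$ and $a'(v(x))\ne0$ for some $x$, they are mutually singular.

\noindent The condition on $v$ in (ii) has positive probability unless $a$ is constant.
\end{thm}

\begin{proof}
The last assertion follows from Lemma~\ref{equiv}, by starting from a constant profile at which $a'\ne0$ and waiting for a short time. A bounded drift does not change the measure classes, so we take $b=0$. By Theorem~\ref{main} it is enough to compare $\mathscr L(y^0)$ with $Q^v$. Since $H\le1$, we may choose $\alpha$ as close to $H$ as we wish. Constants may now depend on $v$ and $u_0$.

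If $\gamma>2d$, then $4H>\gamma$, and we choose $\alpha$ with $4\beta>1$. By (\ref{lip}), $\int_0^T\|\hat c\|^2\ud t$ is bounded. This proves (i).

For (ii) we choose $3\alpha>2H$ and put $\varepsilon_s=s^{2H/\gamma-1}$, so that $s^{-1}\delta_s^3=o(\varepsilon_s)$. We will find a ball $O\subset\tor$ and a constant $c_0>0$ such that, for small $s$,
\begin{equation}\label{lower}
Q^v\big(|\hat c_s(y_t)(x)|\ge c_0\varepsilon_s\big)\ge\tfrac12,\qquad x\in O .
\end{equation}

\emph{The leading part of the correction.} Write $A'=(a^{-1})'(v)=-Aa'(v)A$ and
\begin{equation*}
\eta_*=-\tfrac12(1+\cT)\Big(a'(v)[z]:\big(A\pi\pi^*A-\nabla^2W^0\big)\Big).
\end{equation*}
By (\ref{rec}) and Proposition~\ref{bounds}, $\eta_q-\eta_*\in s^{-2}\cP_4$. The field $\eta_*$ has degree three, with cubic part $\frac12(K_sz)^*A'[z]K_sz$. Hence
\begin{equation*}
F=a'(v)[z]A\pi-a(v)\cE^{\eta_*}
\end{equation*}
is an element of $s^{-1}\cP_2$ of degree two. By (\ref{defc}), $|c_s-F_s|\le Cs^{-1}\delta_s^3$ when $\|z\|_\infty\le\delta_s$. The quadratic part of $F$ is $a(v)\mathcal Q_s(z)$ where, with $S=S_{r,s}$,
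\begin{equation*}
\mathcal Q_s(z)=A'[z]K_sz-\int_0^s\Big\{K_rS\big(A'[Sz]K_rSz\big)+\tfrac12S\big((K_rSz)^*A'[\,\cdot\,]K_rSz\big)\Big\}\ud r .
\end{equation*}

For $e\in\re^n$ let $\chi(x,e)=A'[e]e-\frac12e^*A'[\,\cdot\,]e$, with $A'$ taken at $x$. Suppose that $\chi(x,\cdot)=0$. Pairing with $e$ gives $e^*A'[e]e=0$, and differentiating in $e$ gives $2A'[e]e+e^*A'[\,\cdot\,]e=0$. Together with $\chi=0$, this forces $A'=0$ at $x$. We may therefore fix $e$ and a ball $O$ on which $|\chi(\cdot,e)|$ is bounded below.

Let $\phi_0$ be a smooth cutoff function equal to one on the unit ball. For $x\in O$, $D\ge1$ and small $s$, let $\zeta=e\,\phi_0\big((\cdot-x)/(Ds^{1/\gamma})\big)$. The kernels $K_s$, $K_rS$ and $S$ have integrals $1/s$, $1/s$ and $r/s$, and their tails are controlled by (\ref{k1}). It follows that
\begin{equation*}
\big|s\,\mathcal Q_s(\zeta)(x)-\tfrac12\chi(x,e)\big|\le C(D^{-1}+\delta_s).
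\end{equation*}
We fix $D$ so large that $|\mathcal Q_s(\zeta)(x)|\ge c_1/s$ for all small $s$, with $c_1>0$.

\smallskip
\emph{Proof of (\ref{lower}).} By variation of constants,
\begin{equation*}
y_t=m_{s,T}(u_0)+\int_0^tS_{s,s'}\big(\hat c_{s'}\,\ud t'+\sigma(y_{t'})\ud\tilde w_{t'}\big).
\end{equation*}
We compare it with the Gaussian field $Y_t=m_{s,T}(u_0)+\int_0^tS_{s,s'}\sigma(v)\ud\tilde w_{t'}$. The term in $\hat c$ is $O(\delta_s^2)$ by (\ref{lip}). For $i=0,1$ we have
\begin{equation*}
\int_s^T(s/s')^2(s'-s)^{-d/\gamma}\delta_{s'}^{2i}\,\ud s'\le C\delta_s^{2+2i}.
\end{equation*}
Burkholder's inequality gives first $N_p(y_t-v)\le C\delta_s$, and then $N_p(y_t-Y_t)\le C\delta_s^2$. Hence $N_2(F_s(y_t)-F_s(Y_t))\le Cs^{-1}\delta_s^3$. In view of Lemma~\ref{cv}(i),
\begin{equation}\label{approx}
\varepsilon_s^{-1}\big(\hat c_s(y_t)-F_s(Y_t)\big)(x)\to0\quad\text{in probability, uniformly in }x .
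\end{equation}

Let $\vartheta$ increase linearly from $0$ to $1$ on $[T-2s,T-s]$, and on this interval let
\begin{equation*}
h_{t'}=\sigma(v)^{-1}\big(\dot\vartheta+\vartheta(\Lambda+K_{s'})\big)\zeta .
\end{equation*}
Shifting the noise by $h$ shifts $Y_t$ by $\zeta$. The energy $E=\int\|h\|^2\ud t'$ is at most $Cs^{d/\gamma-1}=Cs^{-2H/\gamma}$. Thus $Y_t=E^{-1/2}\xi\zeta+Y'$, where $\xi$ is a standard normal variable independent of $Y'$.

Given $Y'$, the vector $F_s(Y_t)(x)$ is a quadratic polynomial in $\xi$. Its leading coefficient $E^{-1}a(v)\mathcal Q_s(\zeta)(x)$ has norm at least a constant times $\varepsilon_s$. A monic real quadratic polynomial has absolute value less than $\tau$ on a set of length at most $4\sqrt\tau$. So for $c_0$ small enough, $|F_s(Y_t)(x)|\ge2c_0\varepsilon_s$ with probability at least $3/4$. With (\ref{approx}), this proves (\ref{lower}).

\smallskip
\emph{Conclusion.} Consider the proportion of points $(s,x)\in[2^{-j-1},2^{-j}]\times O$ at which the event in (\ref{lower}) occurs. For large $j$ its mean is at least $1/2$, so it exceeds $1/4$ with probability at least $1/3$. By Fatou's lemma this happens for infinitely many $j$ with probability at least $1/3$.

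Since $\gamma\le2d$, the quantity $s\varepsilon_s^2=s^{1-2d/\gamma}$ is bounded below. The terminal event $\{\int_0^T\|\hat c\|^2\ud t=\infty\}$ thus has positive probability, hence probability one by Lemma~\ref{cv}(ii). On stopped paths, the density of $\mathscr L(y^0)$ with respect to $Q^v$ is the stochastic exponential of $-\int\langle\sigma^{-1}\hat c,\ud\tilde w\rangle$. It tends to zero $Q^v$-a.s., so the two laws are singular.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{kern}]
Let $M$ be smooth on $[0,\infty)$, and suppose that $M$ and its first $d+1$ derivatives decay exponentially. Since $\gamma>d$, the function $M(|\xi|^\gamma)$ has integrable derivatives on $\re^d$ up to order $d+1$. Its Fourier transform is thus $O((1+|x|)^{-d-1})$. After scaling and periodization we get $|M(s\Lambda)|\le Cg_s$.

We apply this to $e^{-\mu}$, to $\mu e^{-\vartheta\mu}/\sinh\mu$ for $0\le\vartheta\le1$, and to $\sinh(\vartheta\mu)/(\vartheta\sinh\mu)$ for $0<\vartheta\le\frac12$. The constants are uniform in $\vartheta$. This proves (\ref{k1}), except for the bound on $S_{r,s}$ when $\tau=s-r<s/2$. In that case we use the identity, valid for $0\le\tau\le s$,
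\begin{equation*}
S_{s-\tau,s}=e^{-\tau\Lambda}-e^{-s\Lambda}S_{\tau,s}.
\end{equation*}
For $\tau<s/2$ its last term is bounded by $C\frac\tau sg_s\le Cg_\tau$.

The same identity gives
\begin{equation*}
m_{r,s}(v)-v=(e^{-r\Lambda}-1)v+S_{r,s}(1-e^{-s\Lambda})v .
\end{equation*}
Since $\|(1-e^{-s\Lambda})v\|_\infty\le C[v]s^{\beta'}$, both bounds in (\ref{k2}) follow.

Finally, on each Fourier mode, $\pi_r(m_{r,s}(u))=e^{(s-r)\Lambda}\pi_s(u)$ and $K_rS_{r,s}=\Lambda e^{-r\Lambda}/\sinh s\Lambda$. Identity (\ref{k3}) follows from $\int_0^s\Lambda e^{(s-2r)\Lambda}\ud r=\sinh s\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ito}]
Fix $r>0$. For $t\le T-r$, a computation on Fourier modes gives
\begin{equation*}
\ud\,m_{r,s}(U_t)=S_{r,s}\big((f_t-\pi_s(U_t))\ud t+\Sigma_t\ud w_t\big).
\end{equation*}
The kernel $S_{r,s}$ is square integrable in $(s,x)$. So for each $x$, $m_{r,s}(U_t)(x)$ is a finite-dimensional It\^o process, whose final value is $U_{T-r}(x)$.

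Apply It\^o's formula to the products which occur in $\ell_r$, and integrate in $x$ and $\omega$. For $\Psi_r(t)=\bar\ell_r(m_{r,s}(U_t))$ we obtain
\begin{multline*}
\ud\Psi_r=\big\langle S_{r,s}\nabla\bar\ell_r(m_{r,s}(U_t)),(f_t-\pi_s)\ud t+\Sigma_t\ud w_t\big\rangle\\
+\frac12\int\Sigma_t\Sigma_t^*(x):\bar\ell_r''(m_{r,s}(U_t))\big[S_{r,s}(\cdot-x),S_{r,s}(\cdot-x)\big]\ud x\,\ud t .
\end{multline*}
For $t_1<t_2$ and $s_i=T-t_i$, the definition of $W$ gives
\begin{equation*}
W_{s_2}(U_{t_2})-W_{s_1}(U_{t_1})=\int_0^{s_1}\big\{\Psi_r(t_2\wedge(T-r))-\Psi_r(t_1)\big\}\ud r-\int_{s_2}^{s_1}\big\{\bar\ell_r(U_{T-r})-\bar\ell_r(m_{r,T}(v))\big\}\ud r .
\end{equation*}
It remains to insert $\ud\Psi_r$ and exchange the integrals. By the proof of Lemma~\ref{integ} and H\"older's inequality, the integrands are bounded in $L^2$ by $C(r^{\beta-1}+(s-r)^{-d/\gamma})$ for $s\ge s_2$. The ordinary and stochastic Fubini theorems therefore apply. The constants are polynomial in $\|v\|_\infty+[v]$, which covers the case of a random target.
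\end{proof}

The next two proofs use a coupling by change of measure, in the manner of F.-Y.~Wang \cite{Wg}.

\begin{proof}[Proof of Lemma~\ref{cv}(ii)]
Fix $t_0<T$ and two profiles. For small $\tau$, put $t_1=T-2\tau$ and $t_2=T-\tau$. Let $y$ and $y'$ start at time $t_0$ from these profiles and solve (\ref{onebridge}) with the same noise, except that $y'$ has the additional drift $(y_t-y_t')/(t_2-t)$ on $[t_1,t_2)$.

Let $\varpi(t)=\min(1,(t_2-t)/\tau)$. The linear part of the equation for $y'-y$ has propagator $S_{s,s'}\varpi(t)/\varpi(t')$. By (\ref{k1}) and (\ref{lip}), the function $D(t)=N_2(y'_t-y_t)/(s\varpi(t))$ satisfies
\begin{equation*}
D(t)^2\le C+C\int_{t_0}^t\big(s'^{\beta-1}+(t-t')^{-d/\gamma}\big)D(t')^2\ud t',\qquad t<t_2,
\end{equation*}
with $C$ independent of $\tau$. So $D$ is bounded uniformly in $\tau$. It follows that the additional drift has mean energy $O(\tau)$ and that $y'_{t_2}=y_{t_2}$. By (G) and Pinsker's inequality, the laws at time $t_2$ of the solutions of (\ref{onebridge}) started from the two profiles are at total variation distance $O(\sqrt\tau)$.

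By the Markov property, the probability of a terminal event is therefore independent of the starting profile, and hence of the starting time. Its conditional probability given the path up to time $t$ is thus constant. This conditional probability converges to the indicator of the event, so the constant is $0$ or $1$.
\end{proof}

\begin{lem}\label{equiv}
Let $b=0$. The laws of $u_t$, for $t>0$ and $u_0\in C(\tor,\re^n)$, are all equivalent.
\end{lem}
\begin{proof}
Fix $t_2>0$. Let $u'$ start from $u_0'$ and solve (\ref{init}) with the same noise as $u$ and the additional drift $(u_t-u'_t)/(t_2-t)$. The previous argument, with $e^{-(t-t')\Lambda}$ in place of $S_{s,s'}$, gives $N_2(u'_t-u_t)\le C(t_2-t)$. The additional drift has finite energy and $u'_{t_2}=u_{t_2}$. By (G), the law at time $t_2$ from $u_0$ is absolutely continuous with respect to the law from $u_0'$. By symmetry they are equivalent. The Chapman--Kolmogorov equation then compares different times.
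\end{proof}

\begin{lem}\label{flow}
The solution of (\ref{J}) has the form $J_{t'}(x')=\int J_{t'}(x',x)\phi(x)\ud x$. There is a field $B_t$ such that $\int_t^T\langle\psi,\ud w\rangle=\langle B_t,\phi\rangle$, and the bounds (\ref{Jbound}) hold.
\end{lem}
\begin{proof}
If $\tau^{1/\gamma}+|x|\ge\tau'^{1/\gamma}+|x'|$, then $g_\tau(x)\le Cg_{\tau+\tau'}(x+x')$. By symmetry, in all cases,
\begin{equation*}
g_\tau(x)g_{\tau'}(x')\le Cg_{\tau+\tau'}(x+x')\big(g_\tau(x)+g_{\tau'}(x')\big).
\end{equation*}
Consequently
\begin{equation}\label{conv}
g_\tau*g_{\tau'}\le Cg_{\tau+\tau'},\qquad g_\tau^2*g_{\tau'}^2\le C\big(\tau^{-d/\gamma}+\tau'^{-d/\gamma}\big)g_{\tau+\tau'}^2 .
\end{equation}

We construct the kernel by Picard iteration in the equation
\begin{equation*}
J_{t'}(\cdot,x)=S_{s',s}(\cdot-x)I_n+\int_t^{t'}S_{s',T-\tau}\,\sigma'(u_\tau)[J_\tau(\cdot,x)]\,\ud w_\tau .
\end{equation*}
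For $p\ge2$, let $D(t')$ be the supremum over $x,x'$ of $\e[|J_{t'}(x',x)|^p]^{1/p}$ divided by $\frac{s'}sg_{s-s'}(x'-x)$. Burkholder's inequality, (\ref{k1}) and (\ref{conv}) give
\begin{equation*}
D(t')^2\le C+C\int_t^{t'}\big((t'-\tau)^{-d/\gamma}+(\tau-t)^{-d/\gamma}\big)D(\tau)^2\ud\tau .
\end{equation*}
Differences of successive iterates satisfy the corresponding recursive inequality without the constant term. The iteration therefore converges and $D$ is bounded. This is the first bound in (\ref{Jbound}).

By (\ref{conv}), the kernel $K_{s'}J_{t'}(\cdot,x)$ is bounded in $L^p(\Omega)$ by $Cs^{-1}g_s(\cdot-x)$. Set
\begin{equation*}
B_t(x)=\int_t^T\big\langle\sigma(u_{t'})^{-1}K_{s'}J_{t'}(\cdot,x),\ud w_{t'}\big\rangle .
\end{equation*}
The stochastic Fubini theorem gives the required identity. Burkholder's inequality gives $N_p(B_t)^2\le Cs^{-2}s^{1-d/\gamma}\le Cs^{2\beta-2}$.
\end{proof}

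\begin{thebibliography}{99}
\bibitem{AS} Y.~A\"it-Sahalia. Closed-form likelihood expansions for multivariate diffusions. \emph{Ann. Statist.} 36, 2008.
\bibitem{Ba} E.~L. Baker, G.~Yang, M.~L. Severinsen, C.~A. Hipsley and S.~Sommer. Conditioning non-linear and infinite-dimensional diffusion processes. arXiv:2402.01434.
\bibitem{BP} V.~Bally and E.~Pardoux. Malliavin calculus for white noise driven parabolic SPDEs. \emph{Potential Anal.} 9, 1998.
\bibitem{BMS} J.~Bierkens, F.~van der Meulen and M.~Schauer. Simulation of elliptic and hypo-elliptic conditional diffusions. \emph{Adv. in Appl. Probab.} 52, 2020.
\bibitem{BJL} J.~Blanchet, J.~Jin and H.~Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{Cl} J.~M.~C. Clark. The simulation of pinned diffusions. \emph{Proc. 29th IEEE Conference on Decision and Control}, 1990.
\bibitem{DZ} G.~Da Prato and J.~Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.
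\bibitem{DH} B.~Delyon and Y.~Hu. Simulation of conditioned diffusion and application to parameter estimation. \emph{Stochastic Process. Appl.} 116, 2006.
\bibitem{DOP} G.~Di Nunno, S.~Ortiz-Latorre and A.~Petersson. SPDE bridges with observation noise and their spatial approximation. arXiv:2112.11141.
\bibitem{FKM} M.~Foondun, D.~Khoshnevisan and P.~Mahboubi. Analysis of the gradient of the solution to a stochastic heat equation via fractional Brownian motion. arXiv:1406.5246.
\bibitem{Go} E.~Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7, 2001.
\bibitem{GM} B.~Goldys and B.~Maslowski. The Ornstein--Uhlenbeck bridge and applications to Markov semigroups. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{Ja} J.~Jacod. Grossissement initial, hypoth\`ese (H$'$) et th\'eor\`eme de Girsanov. In \emph{Lecture Notes in Math.} 1118, Springer, 1985.
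\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.
\bibitem{Ma} J.-L. Marchand. Conditioning diffusions with respect to partial observations. arXiv:1105.1608.
\bibitem{Nu} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\bibitem{PZ} S.~Peszat and J.~Zabczyk. Strong Feller property and irreducibility for diffusions on Hilbert spaces. \emph{Ann. Probab.} 23, 1995.
\bibitem{PAM} T.~Pieper-Sethmacher, D.~Avitabile and F.~van der Meulen. Guided filtering and smoothing for infinite-dimensional diffusions. arXiv:2507.06786.
\bibitem{PMV} T.~Pieper-Sethmacher, F.~van der Meulen and A.~van der Vaart. Simulation of infinite-dimensional diffusion bridges. arXiv:2503.13177.
\bibitem{SMZ} M.~Schauer, F.~van der Meulen and H.~van Zanten. Guided proposals for simulating multi-dimensional diffusion bridges. \emph{Bernoulli} 23, 2017.
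\bibitem{Wa} J.~B. Walsh. An introduction to stochastic partial differential equations. In \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\bibitem{Wg} F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.} 39, 2011.
\end{thebibliography}
\end{document}
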